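# A Short Convergence Proof for Population-Free Pareto Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto tracking alternates Pareto-reverse and Pareto-ascent updates to move one policy along a Pareto front. Zhao et al. (2026) state that it converges exponentially to a neighborhood of the Pareto-stationary set. Their argument passes through smoothing, a differential equation, discretization, and averaging theory. We derive both inequalities of their theorem from two elementary lemmas, by treating a whole period as one step and freezing the objective weights during that step. We obtain at least their rate, with no restriction on the duty cycle $\lambda$. Our constants in these inequalities depend on the regularization parameter $\mu$, and this is unavoidable: a quadratic example refutes the version with constants bounded as $\mu\to0$. With constants independent of all tuning parameters, the same proof gives the residual $\mathcal O(\lambda^2+\mu+\tau)$, where $\tau$ is the period.

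## 1. Introduction

Multi-policy methods in multi-objective reinforcement learning return a set of policies, each representing a different trade-off. The Multi-policy Pareto Front Tracking (MPFT) framework of Zhao et al. (2026) builds this set without an evolving population. It repeatedly updates a policy along a *Pareto-reverse* direction, which ignores one objective, and then along a *Pareto-ascent* direction, which improves all objectives.

The theoretical guarantee for MPFT is Theorem C.11 of that paper, which gives geometric decay of a stationarity measure down to a residual. Its proof has four lemmas and one proposition. It invokes Moreau smoothing, Danskin's theorem, Grönwall's inequality, and averaging theory for switched systems. These tools serve to differentiate the measure along a continuous trajectory and then return to discrete time.

The measure need not be differentiated. Before regularization it is a minimum over weights, so any fixed weight bounds it from above. The contributions of this paper are as follows:

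- We prove the two inequalities of Theorem C.11 by one argument that covers the averaged and the switching system together. The tools are the projection inequality and the fundamental theorem of calculus.

- The argument gives the residual $\mathcal O(\lambda^2+\mu+\tau)$ with a constant independent of all tuning parameters. It does not assume that the iterates remain in the region where the curvature hypothesis holds.

- Theorem C.11 does not specify what its constants may depend on, but the surrounding discussion interprets its residual as $\mathcal O(\mu+\tau)$. We show that this stronger interpretation is false, and that neither of the two terms in our constant can be dropped.

## 2. Related Works

The relevant earlier work concerns the minimum-norm direction and the convergence of methods built on it.

**Minimum-norm directions**: The direction goes back to Mukai (1980), Fliege & Svaiter (2000), and Désidéri (2012). Svaiter (2018, Theorem 3.1) proved that it is $1/2$-Hölder continuous and that its norm is Lipschitz. Our Lemma 4.1 is a regularized form of the first fact. Reusing the optimal weights of one point at another point is the device in Svaiter's proof of the second. Chen (2026) recently used the Lipschitz property to improve rates for stochastic multi-gradient descent. Fernando et al. (2023) used quadratic regularization to make the weights Lipschitz, and bounds such as (2) below are standard in that literature.

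**Convergence rates**: Linear rates for multi-objective descent are known under strong convexity (Fliege et al., 2019; Tanabe et al., 2020). Liu & Vicente (2022) analyze alternation between two objectives and, as we do, count a full cycle as one iteration. Our recursion has the contraction-plus-disturbance form familiar from input-to-state stability (Sontag, 1989).

We combine these ideas under the local, directional curvature hypothesis of Zhao et al. (2026). We know of no earlier proof of their theorem other than their own, and we use none of their lemmas.

## 3. Preliminaries

### 3.1 Notations and Basic Assumptions

The objectives $J_1,\dots,J_m$ are to be minimized. They are twice continuously differentiable on a compact convex set $\Theta\subset\mathbb R^d$. Norms are Euclidean or operator norms. Let $G$ and $L$ bound all $\|\nabla J_j\|$ and all $\|\nabla^2J_j\|$ on $\Theta$, respectively. Let $\omega$ be a common nondecreasing modulus of continuity of the Hessians, so that $\omega(r)\to0$ as $r\to0$.

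For $\alpha$ in the probability simplex $\Delta_m$, write
$$
g_\alpha=\sum_j\alpha_j\nabla J_j,\qquad H_\alpha=\sum_j\alpha_j\nabla^2J_j,\qquad P(\theta)=\min_{\alpha\in\Delta_m}\|g_\alpha(\theta)\|^2 .
$$
The Pareto-stationary set is $\{P=0\}$. Each $g_\alpha$ is bounded by $G$ and is $L$-Lipschitz. Hence $P\le G^2$, and $P$ is $2GL$-Lipschitz.

Let $v_0(\theta)$ be the point of least norm in the convex set $\{g_\alpha(\theta):\alpha\in\Delta_m\}$. Its optimality condition is the projection inequality
$$
\langle v_0(\theta),g_\alpha(\theta)\rangle\ge\|v_0(\theta)\|^2=P(\theta)\qquad(\alpha\in\Delta_m).\tag{1}
$$

For $\mu>0$, let $\alpha_\mu(\theta)$ minimize $\|g_\alpha(\theta)\|^2+\frac\mu2\|\alpha\|^2$ over $\Delta_m$. Put $v_\mu(\theta)=g_{\alpha_\mu(\theta)}(\theta)$ and $V_\mu=\frac12\|v_\mu\|^2$. Since the penalty lies in $[0,\mu/2]$,
$$
P\le 2V_\mu\le P+\mu/2.\tag{2}
$$

Fix $\epsilon>0$ and let $\Theta_s=\{\theta\in\Theta:P(\theta)\le\epsilon\}$. The curvature hypothesis of Zhao et al. is that, for some $h=h_{\min}\in(0,1)$,
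$$
v_\mu(\theta)^\top H_{\alpha_\mu(\theta)}(\theta)\,v_\mu(\theta)\ge h\|v_\mu(\theta)\|^2\quad\text{for all }\theta\in\Theta_s\text{ and all }\mu>0.\tag{A1}
$$

### 3.2 System Model

With step size $\eta\in(0,1)$, the iteration is
$$
\theta_{t+1}=\theta_t-\eta w_t,\qquad w_t=\lambda_tu_t+(1-\lambda_t)v_\mu(\theta_t).\tag{3}
$$
On track $i$, the Pareto-reverse vector $u_t$ is defined like $v_\mu(\theta_t)$ with the extra constraint $\alpha_i=0$. Our proof uses only $\|u_t\|\le G$, which gives $\|w_t\|\le G$.

The sequence $\lambda_t\in[0,1]$ has period $N$ and mean $\lambda$, called the duty cycle. We put $\tau=N\eta$. Two cases are of interest:

- **Averaged system:** $\lambda_t=\lambda$. Here we take $N=1$, so $\tau=\eta$.
- **Switching system:** $\lambda_t=1$ on reverse steps and $\lambda_t=0$ on ascent steps.

As in the original analysis, the iterates are understood to lie in the parameter space $\Theta$.

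### 3.3 The Statement to Be Proved

Theorem C.11 of Zhao et al. assumes (A1), $\theta_0\in\Theta_s$, $0\le\lambda<h/(1+h)$, and small $\mu$, $\eta$ and $\tau$. It asserts that there are constants $c\in[h,1]$, $C>0$ and $C'=\mathcal O(C)$ such that, for all $t\ge0$,
$$
V_\mu(\theta_t)\le(1-\eta c)^t\Big(V_\mu(\theta_0)-\frac Cc\mu\Big)+\frac Cc\mu\tag{T1}
$$
for the averaged system, and
$$
V_\mu(\theta_t)\le(1-\eta c)^t\Big(V_\mu(\theta_0)-\frac{C'}c(\mu+\tau)\Big)+\frac{C'}c(\mu+\tau)\tag{T2}
$$
for the switching system.

## 4. Convergence Proof

We first show that the mean direction over a period is close to $v_0$ at the start of that period. We then show that one step in such a direction contracts $P$, up to an error. Iterating gives the theorem.

Throughout this section, let
$$
c=\frac{2h}{1+h}\in(h,1),\qquad\gamma=h-\frac c2>0,\qquad q=1-\eta c,
$$
and fix $\tau_0\in(0,1)$ with $2\omega(G\tau_0)+2L^2\tau_0\le\gamma$.

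### 4.1 Perturbation of the Direction

**Lemma 4.1 (Direction Error).** *For all $\theta,\theta'\in\Theta$ and $\mu>0$,*
$$
\|v_\mu(\theta')-v_0(\theta)\|^2\le\mu/2+4GL\|\theta'-\theta\|.
$$

*Proof.* Let $\delta=\|\theta'-\theta\|$. By (2) and the Lipschitz bound on $P$,
$$
\|v_\mu(\theta')\|^2\le P(\theta)+2GL\delta+\mu/2.
$$
By (1) with $\alpha=\alpha_\mu(\theta')$ and the Lipschitz bound on $g_\alpha$,
$$
\langle v_0(\theta),v_\mu(\theta')\rangle\ge P(\theta)-GL\delta.
$$
Expand the square and use $\|v_0(\theta)\|^2=P(\theta)$. ∎

### 4.2 Contraction over One Period

**Lemma 4.2 (Frozen Weights).** *Assume (A1) and $\tau\le\tau_0$. If $\theta_n\in\Theta_s$, then*
$$
P(\theta_{n+N})\le(1-c\tau)P(\theta_n)+c\tau R,
$$
*where $R=(\gamma+L^2/\gamma)E/c$ and $E=8G^2\lambda^2+\mu+8G^2L(\tau-\eta)$.*

*Proof.* Let $v=v_0(\theta_n)$. By (3), $\theta_{n+N}=\theta_n-\tau(v+e)$, where $e$ is the mean over $n\le t<n+N$ of
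$$
\lambda_t\big(u_t-v_\mu(\theta_t)\big)+\big(v_\mu(\theta_t)-v\big).
$$
For these $t$ we have $\|\theta_t-\theta_n\|\le G(\tau-\eta)$. Lemma 4.1 therefore gives
$$
\|e\|\le2G\lambda+\sqrt{\mu/2+4G^2L(\tau-\eta)},\qquad\text{so}\qquad\|e\|^2\le E.
$$

Let $\alpha\in\Delta_m$ be an accumulation point of $\alpha_\nu(\theta_n)$ as $\nu\downarrow0$. Lemma 4.1 shows that $v_\nu(\theta_n)\to v$. Hence $g_\alpha(\theta_n)=v$, and passing to the limit in (A1) gives $v^\top H_\alpha(\theta_n)v\ge h\|v\|^2$.

Keep this $\alpha$ fixed, and let $M$ be the mean of $H_\alpha$ over the segment from $\theta_n$ to $\theta_{n+N}$. Then $\|M\|\le L$ and $v^\top Mv\ge(h-\omega(G\tau))\|v\|^2$. By the definition of $P$ and the fundamental theorem of calculus,
$$
\begin{aligned}
P(\theta_{n+N})&\le\|g_\alpha(\theta_{n+N})\|^2=\|v-\tau M(v+e)\|^2\\
&\le\|v\|^2-2\tau\big(h-\omega(G\tau)\big)\|v\|^2+2\tau L\|v\|\|e\|+2\tau^2L^2\big(\|v\|^2+\|e\|^2\big)\\
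&\le\big(1-2\tau(h-\gamma)\big)\|v\|^2+\tau(\gamma+L^2/\gamma)\|e\|^2 .
\end{aligned}
$$
The last line uses $2L\|v\|\|e\|\le\gamma\|v\|^2+L^2\|e\|^2/\gamma$ and the choice of $\tau_0$. Since $2(h-\gamma)=c$, the claim follows. ∎

### 4.3 Main Theorem

**Theorem 4.3 (Convergence of Pareto Tracking).** *Suppose:*

- *$\Theta$ is compact and convex, and $J_1,\dots,J_m$ are twice continuously differentiable;*
- *(A1) holds and $\theta_0\in\Theta_s$;*
- *$\mu>0$, $\lambda\in[0,1]$, and $0<\eta\le\tau\le\tau_0$.*

*Then there is $K>0$, depending only on $G,L,h,\epsilon$, such that for all $t\ge0$,*
$$
V_\mu(\theta_t)\le q^tV_\mu(\theta_0)+K\big[(1-q^t)\lambda^2+\mu+\tau-\eta\big].\tag{4}
$$
*In particular, (T1) and (T2) hold with*
$$
c=\frac{2h}{1+h},\qquad C=C'=K\Big(\frac{\lambda^2}\mu+\frac1\eta\Big).\tag{5}
$$

*Proof.* Write $P_t=P(\theta_t)$, $D=(1+2L/c)G^2$ and $B=(1+D/\epsilon)R$. For every multiple $n$ of $N$, we claim that
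$$
P_{n+N}\le(1-c\tau)P_n+c\tau B.\tag{6}
$$
If $R\le\epsilon$, Lemma 4.2 shows that $P_n\le\epsilon$ implies $P_{n+N}\le\epsilon$. The lemma then applies in every period and gives (6). If $R>\epsilon$, then $B\ge D$, and the Lipschitz bound alone gives
$$
P_{n+N}\le P_n+2G^2L\tau\le(1-c\tau)P_n+c\tau D.
$$

Since $c\tau\le1$, we have $1-c\tau\le q^N\le e^{-c\tau}\le1-c\tau/2$. Thus (6) implies $P_{n+N}\le q^NP_n+2(1-q^N)B$, and by induction
$$
P_n\le q^nP_0+2(1-q^n)B.
$$
For general $t$, take $n=N\lfloor t/N\rfloor$. Then $0\le q^n-q^t\le\tau-\eta$ and $P_t\le P_n+2G^2L(\tau-\eta)$. With (2), this yields
$$
V_\mu(\theta_t)\le q^tV_\mu(\theta_0)+(1-q^t)B+\tfrac12D(\tau-\eta)+\tfrac14\mu .
$$
As $B$ is a constant multiple of $E$, we obtain (4).

Finally, let $s=\mu$ for the averaged system and $s=\mu+\tau$ for the switching system. In both cases $s\ge\mu+\tau-\eta\ge\mu$, and the required inequality is
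$$
V_\mu(\theta_t)\le q^tV_\mu(\theta_0)+(1-q^t)Cs/c.
$$
It is an equality at $t=0$. For $t\ge1$ we have $(1-q^t)/c\ge\max\{1-q^t,\eta\}$. Hence $(1-q^t)Cs/c\ge K[(1-q^t)\lambda^2+s]$, and (4) completes the proof. ∎

*Remark 4.4.* Zhao et al. use the rate $\lambda+(1-\lambda)h$, which is below $2h/(1+h)$ under their restriction on $\lambda$. The right sides of (T1) and (T2) equal $q^tV_\mu(\theta_0)+Cs\eta\sum_{j<t}q^j$, which can only grow when $c$ decreases. Both inequalities therefore also hold at their rate. Appendix A covers steps and periods larger than $\tau_0$, so no case is lost through our choice of threshold.

## 5. Sharpness of the Constants

The proof is complete. This section shows that the dependence on $\mu$ and $\eta$ in (5) is forced by the statement. In both examples every Hessian is at least the identity, so (A1) holds on all of $\Theta$ for every $h\in(0,1)$. The rate $c$ may now be any number in $[h,1]$.

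### 5.1 Dependence on the Duty Cycle

**Proposition 5.1.** *Let $\Theta$ be the closed unit disc, let $e_1=(1,0)^\top$, and set*
$$
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad J_2(\theta)=\tfrac12\theta^\top A\theta,\qquad J_1(\theta)=J_2(\theta)-e_1^\top\theta .
$$
*Run either system on track $1$ from the minimizer $\theta_0=A^{-1}e_1$ of $J_1$, with any $\mu>0$ and $\tau\le1/24$. Then*
$$
\sup_t\|v_\mu(\theta_t)\|\ge\lambda/102 .
$$
*Consequently, if $\mu\le(\lambda/102)^2$, then (T1) forces $C\mu\ge h\lambda^2/20808$, and (T2) forces $C'(\mu+\tau)\ge h\lambda^2/20808$.*

*Proof.* The eigenvalues of $A$ are $1$ and $3$. Each update has the form $\theta\mapsto(I-\eta A)\theta+\eta\beta e_1$ with $\beta\in[0,1]$, so it preserves $\Theta$. Also $\theta_0=(2/3,-1/3)\in\Theta$, and we may take $G=4$.

Write $A\theta_t=(x_t,y_t)$, so that $(x_0,y_0)=(1,0)$. Then $u_t=(x_t,y_t)$ and $v_\mu(\theta_t)=(z_t,y_t)$ for some $z_t$. Multiplying (3) by $A$ gives $|x_{t+1}-x_t|\le12\eta$ and
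$$
y_t-y_{t+1}=\eta\big(\lambda_tx_t+(1-\lambda_t)z_t+2y_t\big).
$$
Choose a multiple $n$ of $N$ with $T=n\eta\in[1/48,1/24]$. Then $x_t\ge1/2$ for $t\le n$. Let $S=\max_{t\le n}\|v_\mu(\theta_t)\|$. Summing over $t<n$ gives
$$
S\ge-y_n\ge\lambda T/2-3TS,\qquad\text{so}\qquad S\ge\frac{\lambda T}{2+6T}\ge\frac\lambda{102}.
$$

Thus $V_\mu$ reaches at least $\lambda^2/20808$. For the stated $\mu$, its initial value is smaller, since (2) gives $V_\mu(\theta_0)\le\mu/4$. The right side of (T1) is a convex combination of $V_\mu(\theta_0)$ and $C\mu/c$, so $C\mu/c\ge\lambda^2/20808$. The same argument applies to (T2). ∎

*Remark 5.2.* For fixed $\lambda>0$, this example rules out bounded $C$ or $C'$ as $\mu,\tau\to0$, however small the step size. The discrepancy arises in Lemma C.5 of Zhao et al. There, Young's inequality produces the term $(\lambda C_4)^2/(2c)$, which does not vanish with $\mu$ but is recorded as a multiple of $\mu$.

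### 5.2 Dependence on the Step Size

**Proposition 5.3.** *Let $\Theta=[-1,1]$, $J_1=\theta+\theta^2/2$, $J_2=\theta+5\theta^2/2$, $\epsilon=4$ and $\lambda=0$. For each $\mu\in(0,1]$ there is $\theta_0\in\Theta_s$ such that, for every $\eta\le\mu/64$, (T1) forces $C\ge h/(2\mu)$.*

*Proof.* Here $\Theta_s=\Theta$. A gradient step of size $\eta\le1/5$ on either objective preserves $\Theta$, so (3) does too. Take $\theta_0=a\in(0,1)$ with $8a(1+a)=\mu$. For $0\le\theta\le a$, the regularized weight of $J_2$ is
$$
\frac{\mu-8\theta(1+\theta)}{32\theta^2+2\mu}\in[0,\tfrac12].
$$
Therefore
$$
v_\mu(\theta)=1+\theta+(a-\theta)\,\frac{2\theta^2+2\theta(1+a)}{2\theta^2+a(1+a)} .
$$
On $[a/2,a]$ the last fraction is at least $1$, so $v_\mu(\theta)\ge1+a=v_\mu(a)$. The point $\theta_1=a-\eta(1+a)$ lies in this interval. Hence $V_\mu(\theta_1)\ge V_\mu(\theta_0)\ge1/2$, and (T1) at $t=1$ gives $C\mu\ge cV_\mu(\theta_0)\ge h/2$. ∎

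*Remark 5.4.* Taking $\eta=\mu/64$ gives $C\ge h/(128\eta)$, so the term $1/\eta$ in (5) cannot be dropped. The example also shows that the identity $\nabla V_\mu=H_{\alpha_\mu}v_\mu$ used in the original proof can fail, since it would make $V_\mu$ strictly increasing on $[a/2,a]$. Danskin's theorem gives that formula for the gradient of $V_\mu+\frac\mu4\|\alpha_\mu\|^2$ instead.

## 6. Conclusion

The convergence theorem for Pareto tracking follows from one estimate on the direction and one step with frozen weights. The argument treats the averaged and switching systems together, for any number of objectives. Its most informative form is (4): the stationarity measure decays geometrically to a residual of order $\lambda^2+\mu+\tau$, and the term $\lambda^2$ is necessary in a bound valid at all times.

## Appendix A. Arbitrary Step Sizes and Periods

One may ask for (T1) and (T2) with a constant independent of $\eta$, or without the threshold $\tau_0$. Both follow from the standard Lipschitz bound for regularized weights, which we prove here.

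**Proposition A.1.** *For all $\mu>0$, $\eta\in(0,1)$, $c\in(0,1]$, $\lambda\in[0,1]$ and $N\ge1$, inequalities (T1) and (T2) hold with*
$$
C=C'=(1+3\sqrt m\,L)\,G^2/\mu .
$$

*Proof.* The function $f_\theta(\alpha)=\|g_\alpha(\theta)\|^2+\frac\mu2\|\alpha\|^2$ is $\mu$-strongly convex in $\alpha$. Each partial derivative $2\langle\nabla J_j(\theta),g_\alpha(\theta)\rangle+\mu\alpha_j$ is $4GL$-Lipschitz in $\theta$. For $\alpha=\alpha_\mu(\theta)$ and $\alpha'=\alpha_\mu(\theta')$, strong convexity and the two optimality conditions give
$$
\mu\|\alpha'-\alpha\|^2\le\langle\nabla f_\theta(\alpha')-\nabla f_{\theta'}(\alpha'),\alpha'-\alpha\rangle\le4\sqrt m\,GL\,\|\theta'-\theta\|\,\|\alpha'-\alpha\| .
$$
Hence $\frac\mu2\|\alpha_\mu\|^2$ is $4\sqrt m\,GL$-Lipschitz. The function $\min_\alpha f_\theta(\alpha)=2V_\mu+\frac\mu2\|\alpha_\mu\|^2$ is $2GL$-Lipschitz, so $V_\mu$ is $3\sqrt m\,GL$-Lipschitz. Using $V_\mu\le G^2/2$, we get
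$$
V_\mu(\theta_{t+1})\le V_\mu(\theta_t)+3\sqrt m\,LG^2\eta\le(1-\eta c)V_\mu(\theta_t)+\eta C\mu .
$$
Iterating gives the bound (T1) for either system, and this implies (T2). ∎

By Proposition 5.3, the order $1/\mu$ is the best possible for a constant independent of $\eta$.

## Appendix B. Discussion and Limitations

Proposition A.1 does not use (A1), and its residual $C\mu/c$ exceeds every value of $V_\mu$. The bare existence of constants in (T1) and (T2) therefore says little about the dynamics. This is why Theorem 4.3 derives these inequalities from (4), whose residual tends to zero with $\lambda$, $\mu$ and $\tau$.

Proposition 5.1 concerns a finite time interval. That suffices to refute a bound claimed for every $t$, but it does not determine the size of $\limsup_t V_\mu(\theta_t)$ for fixed $\lambda$. Finally, like the original theorem, our results assume exact gradients and measure closeness to the Pareto-stationary set by $V_\mu$.
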